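# Ordering cones that support a max-type nonmonotone line search with a forgetting factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-type nonmonotone line search compares the trial value with the supremum of recent objective values. Under the order of a general cone this supremum need not exist. We allow any minimal upper bound in its place and let a forgetting factor $\eta$ contract the stored values toward the current one. We then determine the proper cones in $\mathbb R^m$ for which the descent method is globally convergent on all objectives that are bounded below and have a Lipschitz Jacobian. When at least two past values are stored, every $\eta\in(0,1]$ works if and only if the cone has a direct summand whose base is built from points by joins and products. With one past value the class is strictly larger, and we describe it as well. We also characterize the cones for which some $\eta$ works. They include all polyhedral cones, but no nonpolyhedral Lorentz or semidefinite cone. In the negative cases, suitable choices of the bounds make steepest descent cycle on a smooth problem in two variables.

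**Mathematics Subject Classification.** 90C29, 65K05, 52B12.

**Keywords.** Vector optimization, nonmonotone line search, forgetting factor, minimal upper bound, read-once function.

## 1. Introduction

In vector optimization, the values of the objective are compared by means of a convex cone. The nonnegative orthant gives the Pareto order. Wider polyhedral cones express admissible trade-offs between criteria, and the semidefinite cone orders covariance matrices. The steepest descent method of Fliege and Svaiter [7] was extended to general cones by Drummond and Svaiter [5], and with the monotone Armijo rule its convergence does not depend on the shape of the cone.

Nonmonotone line searches go back to Grippo *et al.* [8], whose reference value is the largest of several recent function values. Zhang and Hager [17] used an average instead. For several objectives, Qu *et al.* [15] and Mita *et al.* [13] took the maximum in each component, Fazzio and Schuverdt [6] studied the average, and Pinheiro and Grapiglia [14] obtained complexity bounds for a general family of rules. Aminifard *et al.* [2] added a forgetting factor to the componentwise maximum and formulated the acceptance test for a general cone.

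For the orthant, the componentwise maximum is the supremum of the recent values. Suprema always exist only for simplicial cones [1]. Otherwise a finite set may have many incomparable minimal upper bounds, as is well known for symmetric matrices [11, 16]. This raises a question that seems not to have been considered: *for which cones does the max-type line search converge, whichever minimal upper bound is used, and does forgetting enlarge this class?*

Here we answer both parts for objectives that are bounded below and have a Lipschitz Jacobian. Since signs of coordinates mean nothing for a general cone, our forgetting factor contracts stored values toward the current value, whereas that of [2] acts relative to the origin. The cones fall into three classes: every factor works; small factors work and factors near one fail; no factor works. The first class contains many cones without suprema. It shrinks when the memory grows from one past value to two, and it does not change afterwards.

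Section 2 collects the preliminaries. Section 3 presents the method and the tools for its analysis. It also shows that the rule of [2] can cycle for cones arbitrarily close to the orthant. Sections 4 and 5 contain the two classification theorems, Section 6 gives examples, and Section 7 concludes.

## 2. Preliminaries

Let $K\subset\mathbb R^m$ be a proper cone, that is, closed, convex, pointed and with nonempty interior. Write $u\preceq v$ if $v-u\in K$, and $u\prec v$ if $v-u\in\operatorname{int}K$. Fix $e\in\operatorname{int}K$ and let
$$C=\{v\in K^*:\langle v,e\rangle=1\},$$
where $K^*$ is the dual cone. We minimize $F:\mathbb R^n\to\mathbb R^m$ under the following standing assumption.

**Assumption 2.1.** The gradients of the functions $\langle v,F\rangle$, $v\in C$, have a common Lipschitz constant $L>0$, and there is $\underline y$ with $F(x)\succeq\underline y$ for all $x$.

Put $f_x(d)=\max_{v\in C}\langle v,JF(x)d\rangle$. The steepest descent direction $d(x)$ minimizes $f_x(d)+\frac12\|d\|^2$, and $\theta(x)=-\frac12\|d(x)\|^2$ is the optimal value. The function $\theta$ is continuous and vanishes exactly at the $K$-critical points [5]. As in [2, 13], we admit all directions with
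$$f_{x_k}(d_k)\le-c_1|\theta(x_k)|,\qquad\|d_k\|^2\le c_2|\theta(x_k)|,\tag{2.1}$$
where $c_1,c_2>0$ are fixed. Steepest descent satisfies (2.1) with $c_1=c_2=2$.

The smallest face of $K$ containing $p\in K$ is
$$\operatorname{face}(p)=\{q\in K:q\preceq tp\text{ for some }t>0\}.$$
Every face has this form and is generated by the extreme rays of $K$ that it contains. Vectors of $K$ are *disjoint* if no nonzero vector of $K$ lies below all of them. Equivalently, their faces have intersection $\{0\}$.

**Definition 2.1.** For a finite nonempty set $Y$, let $U(Y)=\{R:y\preceq R\text{ for all }y\in Y\}$. The set of $\preceq$-minimal elements of $U(Y)$ is denoted by $\operatorname{Mub}Y$.

**Lemma 2.1.** *The following statements hold.*

- *(a) Every element of $U(Y)$ dominates an element of $\operatorname{Mub}Y$.*
- *(b) A vector $R\in U(Y)$ is minimal if and only if the vectors $R-y$, $y\in Y$, are disjoint.*
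- *(c) For $p,q\in K$ there is $r\in K$ such that $p-r$ and $q-r$ are disjoint vectors of $K$.*

*Proof.* Order intervals are compact. For (a), minimize a strictly positive functional over the upper bounds below the given one. For (c), maximize it over $\{r\in K:r\preceq p,\ r\preceq q\}$. Statement (b) restates the definition. □

We also need a result on Boolean functions. A *minterm* of a monotone Boolean function is a minimal set of variables whose truth forces the value one. A *maxterm* is a minimal set that meets every minterm.

**Lemma 2.2** ([9, 12])**.** *A nonconstant monotone Boolean function that depends on all its variables has a formula in $\wedge$ and $\vee$ containing each variable once if and only if every minterm meets every maxterm in exactly one variable.*

## 3. Analysis of a nonmonotone line search technique on a general cone

Fix a memory $M\ge1$ and a forgetting factor $\eta\in(0,1]$. Put $N=M+1$ and $y_k=F(x_k)$. The stored values $Z_k=\{z_k^0,\dots,z_k^M\}$ are given by $z_0^j=y_0$ and
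$$z_k^0=y_k,\qquad z_k^j=\eta z_{k-1}^{j-1}+(1-\eta)y_k\quad(1\le j\le M,\ k\ge1).$$
Thus $y_{k-j}$ enters $z_k^j$ with weight $\eta^j$. For $\eta=1$, the set $Z_k$ consists of the last $N$ objective values.

---

**Algorithm 1.** Max-type nonmonotone descent with a forgetting factor on a general cone

**Step 0.** Choose $x_0$, $a>0$ and $\gamma,\sigma\in(0,1)$. Set $k=0$.

**Step 1.** If $\theta(x_k)=0$, stop. Otherwise choose $d_k$ satisfying (2.1).

**Step 2.** Choose any $R_k\in\operatorname{Mub}Z_k$.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{a,a\sigma,a\sigma^2,\dots\}$ with
$$F(x_k+\alpha d_k)\preceq R_k+\gamma\alpha JF(x_k)d_k.\tag{3.1}$$

**Step 4.** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and go to Step 1.

---

For the orthant and $\eta=1$, this is the max-type method of [13].

**Definition 3.1.** Given $K$ and $M$, the factor $\eta$ is *safe* if $\theta(x_k)\to0$ in every infinite run of Algorithm 1, for every $F$ and all choices allowed above.

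The factor $\eta$ *admits cycles* if, for all $a,\gamma,\sigma$, there is a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^m$, satisfying Assumption 2.1 and having compact level sets, on which some steepest descent run is periodic with $\theta(x_k)$ a negative constant.

One may also remove the choice in Step 2 by accepting a trial step whenever (3.1) holds for some minimal upper bound. Theorems 4.1 and 5.1 remain true for this variant. Its runs are runs of Algorithm 1, and our cycles always accept the first trial step.

We begin with estimates that use only $R_k\succeq y_k$. By Assumption 2.1,
$$F(x_k+\alpha d_k)\preceq y_k+\alpha JF(x_k)d_k+\tfrac L2\alpha^2\|d_k\|^2e.$$
Together with (2.1), this shows that (3.1) holds for $\alpha\le2(1-\gamma)c_1/(Lc_2)$. Hence the $\alpha_k$ are bounded away from zero. With $\delta_k=\gamma c_1\alpha_k|\theta(x_k)|$ and $\beta=Lc_2a/(2\gamma c_1)$, we also have
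$$y_{k+1}\preceq R_k-\delta_ke,\qquad y_{k+1}\preceq y_k+\beta\delta_ke.\tag{3.2}$$
Safety will always be proved by showing that $\sum_k\delta_k<\infty$. This also implies that every accumulation point is $K$-critical and that $\|d(x_k)\|\le\epsilon$ occurs within $O(\epsilon^{-2})$ iterations.

**Lemma 3.1.** *Suppose that (3.2) holds and that each $R_k$ minimizes the same functional $w\in C$ over $U(Z_k)$. Then $\sum_k\delta_k<\infty$.*

*Proof.* Let $V_k=\langle w,R_k\rangle\ge\langle w,\underline y\rangle$. By (3.2), $R_k-(1-\eta)\delta_ke\in U(Z_{k+1})$. Therefore $V_{k+1}\le V_k-(1-\eta)\delta_k$, which settles the case $\eta<1$.

Let $\eta=1$ and fix $k$. Define
$$P_0=R_k-\delta_ke,\qquad P_j=\frac{P_{j-1}+\beta R_{k+j}}{1+\beta}\quad(1\le j\le M).$$
We show by induction that $P_j$ dominates $y_{k+1},\dots,y_{k+j+1}$. For $j=0$ this is (3.2). For $j\ge1$, the values $y_{k+1},\dots,y_{k+j}$ lie below both $P_{j-1}$ and $R_{k+j}$, and hence below $P_j$. Moreover,
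$$y_{k+j+1}\preceq P_{j-1}+\beta\delta_{k+j}e,\qquad y_{k+j+1}\preceq R_{k+j}-\delta_{k+j}e.$$
Averaging with weights $1/(1+\beta)$ and $\beta/(1+\beta)$ gives $y_{k+j+1}\preceq P_j$.

Thus $P_M\in U(Z_{k+N})$. Since $\{V_k\}$ is nonincreasing,
$$V_{k+N}\le\langle w,P_M\rangle\le V_k-(1+\beta)^{-M}\delta_k.$$
Summation over $k$ completes the proof. □

The next lemma turns a periodic sequence of values into a periodic run.

**Lemma 3.2.** *Let $\{y_k\}\subset\mathbb R^m$ have odd period $T\ge3$, and let $\rho,a>0$ and $\gamma\in(0,1)$. There are a map $F$ as in Definition 3.1 and a periodic sequence $\{x_k\}$ such that*
$$F(x_k)=y_k,\qquad x_{k+1}=x_k+ad(x_k),\qquad\gamma aJF(x_k)d(x_k)=-\rho e,$$
*and $\theta(x_k)=-\rho/(2\gamma a)$. For sufficiently small $\gamma$, all functions $\langle v,F\rangle$, $v\in C$, are strongly convex.*

*Proof.* Take a regular $T$-gon of diameter one. Since $T$ is odd, its vertices can be listed cyclically as $\xi_k$ with $\|\xi_{k+1}-\xi_k\|=1$. Let
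$$q_k(\xi)=\tfrac12\|\xi-\xi_{k+1}\|^2-\tfrac14\|\xi-\xi_k\|^2-\tfrac12.$$
Then $q_k(\xi_k)=0$, and $q_j(\xi_k)<0$ whenever $\xi_j\ne\xi_k$.

The function $\max_jq_j$ is $\frac14\|\xi\|^2$ plus a convex piecewise affine function. Mollify the latter with a symmetric kernel of small support. This gives a smooth, $\frac12$-strongly convex function $\varphi$ with bounded Hessian that equals $q_k$ near $\xi_k$. Let $\Psi:\mathbb R^2\to\mathbb R^m$ be smooth, compactly supported and equal to $y_k$ near $\xi_k$. With $c=\rho/\gamma$ and $s=\sqrt{ac}$, set
$$F(x)=c\,\varphi(x/s)e+\Psi(x/s),\qquad x_k=s\xi_k.$$
Then $JF(x_k)=e\,g_k^T$ with $g_k=(c/s)(\xi_k-\xi_{k+1})$. Hence $d(x_k)=-g_k$, and the stated identities follow. Assumption 2.1 holds and the level sets are compact. For large $c$, the Hessian of the first term dominates those of $\langle v,\Psi(\cdot/s)\rangle$, $v\in C$. □

Consequently, to obtain cycles it suffices to find a sequence of odd period, references $R_k$ and $\rho>0$ with
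$$y_{k+1}\preceq R_k-\rho e\qquad\text{for all }k.\tag{3.3}$$
For small $\gamma$, every cycle constructed below then occurs on a strongly convex problem.

**Lemma 3.3.** *If $\eta$ does not admit cycles, then there is $w\in C$ such that*
$$\langle w,R\rangle\le(1-\eta)\eta^{-N}\sum_{l=1}^N\langle w,p_l\rangle\tag{3.4}$$
*whenever $p_1,\dots,p_N\in K$ and $R\in\operatorname{Mub}\{-p_1,\dots,-p_N\}$. If no $w\in C$ has this property for $\eta=1$, then all factors in some interval $(\eta_1,1]$ admit cycles.*

*Proof.* For such data, put
$$h_\eta(p,R)=R-(1-\eta)\sum_{l=1}^N\eta^{l-N-1}p_l.$$
We proceed in three phases.

**Phase 1.** *If all $p_l$ are interior and $\rho>0$ is small, then from any history the value can be changed by $h_\eta(p,R)-\rho e$ in $N+1$ steps satisfying (3.3).*

After a translation and a shift of the index, the current value is $y_0=0$. Put $u_0=0$ and, for $1\le l\le N$,
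$$y_l=u_{l-1}-\eta^{l-N-1}p_l,\qquad u_l=\eta u_{l-1}+(1-\eta)y_l.$$
Then $u_{l-1}=z_{l-1}^{l-1}\in Z_{l-1}$. So these $N$ steps satisfy (3.3) for small $\rho$, whichever references are chosen.

We have $y_l-u_l=-\eta^{l-N}p_l$. Each later step multiplies the difference between the stored copy of $y_l$ and the current $u$ by $\eta$. Hence
$$Z_N=\{u_N-p_1,\dots,u_N-p_N\}.$$
We may therefore choose $R_N=u_N+R=h_\eta(p,R)$ and $y_{N+1}=R_N-\rho e$.

**Phase 2.** *If a finite sum of vectors $h_\eta(p,R)$ lies in $\operatorname{int}K$, then $\eta$ admits cycles.*

Replacing $p_l$ by $p_l+\epsilon e$ and $R$ by $R-\epsilon e$, with $\epsilon>0$ small, we may assume that all $p_l$ are interior. Start from zero and concatenate the blocks of Phase 1. For small $\rho$, the final value dominates $2\rho e$. Return to zero directly or through $\rho e$, whichever makes the period odd. Since $R_k\succeq y_k$, these last steps also satisfy (3.3). Repeat the sequence periodically and apply Lemma 3.2.

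**Phase 3.** *Separation.*

The finite sums of vectors $h_\eta(p,R)$ form a convex cone. If it misses $\operatorname{int}K$, then some $w\in C$ is nonpositive on it, and (3.4) follows. If no such $w$ exists for $\eta=1$, then some finite sum of vectors $h_1(p,R)$ is interior. By continuity, the sum formed from the same data remains interior for $\eta$ near one, and Phase 2 applies. □

We can now explain why the componentwise maximum cannot simply be kept. It is an upper bound of every finite set exactly when $\mathbb R^m_+\subseteq K$, so we consider that case.

**Proposition 3.1.** *Let $\mathbb R^m_+\subseteq K$, $e=(1,\dots,1)$, $M\ge1$ and $\eta\in(0,1]$. Replace $R_k$ in Algorithm 1 by the reference of [2],*
$$(\mathfrak F_k)_i=\max_{0\le j\le\min\{k,M\}}\eta^{\,j\operatorname{sgn}F_i(x_{k-j})}F_i(x_{k-j}).$$
*If $K^*$ contains a coordinate vector $e_i$, then $\theta(x_k)\to0$ in every infinite run. Otherwise the method cycles in the sense of Definition 3.1.*

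*Proof.* We have $y_k\preceq\mathfrak F_k\preceq R_k'$, where $R_k'$ is the componentwise maximum of the last $N$ values. Thus (3.2) holds with $R_k'$. If $e_i\in K^*$, then $R_k'$ minimizes $e_i$ over the upper bounds of these values, and Lemma 3.1 for undiscounted values applies.

Suppose that no $e_i$ lies in $K^*$, and put $\tau=\eta/2$. For $0\le i\le m$, let $b_i$ have its first $i$ entries equal to $\tau^i$ and the others equal to $-\tau^{-i}$. For $i\ge1$ there is $u\in K$ with $(b_{i-1}-u)_i>1$. Choose $b_i'$ with $i$th entry one and with $b_i'<b_{i-1}-u$ componentwise. Then $b_i'\prec b_{i-1}$.

Consider the sequence $b_0,b_1',b_1,\dots,b_m',b_m$, repeated with period $2m+1$. When the current value is $b_i'$, the entries of the reference are at least $2\tau^i$ before position $i$, at least $1$ at position $i$, and at least $-\tau^{-i}/2$ after it. Hence the reference strictly exceeds $b_i$. All other steps, including the one from $b_m$ to $b_0$, decrease strictly in the order of $K$. So (3.3) holds for some $\rho>0$, and Lemma 3.2 applies. □

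At the points of this cycle all rows of the Jacobian are equal, so $d(x_k)$ also solves the componentwise subproblem used in [2]. The conclusion of Theorem 3.1 of [2] therefore requires a restriction on the cone. It fails, for instance, for
$$K=\Big\{y:y_i+\epsilon\sum_{j\ne i}y_j\ge0\text{ for all }i\Big\},\qquad m\ge2,\quad0<\epsilon<1.$$

## 4. Cones for which some forgetting factor is safe

**Definition 4.1.** The cone $K$ is *polyhedral modulo a face* if it has a face $K_0\ne K$ with the following properties.

- (Q1) Only finitely many extreme rays of $K$ lie outside $K_0$.
- (Q2) If $p,q\in K$ and $p-q\in\operatorname{span}K_0$, then there is $r\in K$ with $p-r\in K_0$ and $q-r\in K_0$.

Every polyhedral cone qualifies, with $K_0=\{0\}$.

**Theorem 4.1.** *If $K$ is polyhedral modulo a face, then there is $\eta_0>0$ such that every $\eta\in(0,\eta_0]$ is safe for every $M\ge1$. Otherwise every $\eta\in(0,1]$ admits cycles for every $M\ge1$.*

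*Proof.* We establish three assertions.

**Phase 1.** *If $w\in C$ satisfies (3.4), then $K_0=\{p\in K:\langle w,p\rangle=0\}$ satisfies (Q1) and (Q2).*

Let $p,q,p',q'\in K$, where $p',q'$ are disjoint and $p'-q'=p-q$. By Lemma 2.1(b), the vector $R=p'-p=q'-q$ lies in $\operatorname{Mub}\{-p,-q\}$. Applying (3.4) to $(p,q,\dots,q)$ gives
$$\langle w,p'+q'\rangle\le\lambda\langle w,p+q\rangle,\qquad\lambda=1+2N(1-\eta)\eta^{-N}.\tag{4.1}$$
Introduce the seminorm
$$\|h\|_w=\inf\{\langle w,p+q\rangle:p,q\in K,\ p-q=h\}.$$
Let $E$ be the set of extreme vectors $u$ of $K$ with $\langle w,u\rangle=1$. Distinct $u,u'\in E$ are disjoint, so $\|u-u'\|_w\ge2/\lambda$, while $\|u\|_w\le1$. A bounded separated set in a finite-dimensional seminormed space is finite. This proves (Q1). (Such packing arguments are familiar from the study of antipodal sets [4].)

If $p-q\in\operatorname{span}K_0$, then $\|p-q\|_w=0$. For the vector $r$ of Lemma 2.1(c), inequality (4.1) gives $\langle w,(p-r)+(q-r)\rangle=0$. This proves (Q2).

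Together with Lemma 3.3, this phase proves the second statement of the theorem.

**Phase 2.** *Under (Q1) and (Q2), minimal upper bounds stay close to the set they bound, modulo $\operatorname{span}K_0$.*

Let $\pi$ be the quotient map modulo $\operatorname{span}K_0$. Let $E$ contain one generator of each extreme ray outside $K_0$. Since $K_0$ is a face, no nontrivial nonnegative combination of $\pi E$ vanishes. Hence some $w\in C$ vanishes on $K_0$ and is positive on $E$. Choose a norm on the quotient such that $\|\pi p\|\le\langle w,p\rangle$ for $p\in E$, and therefore for all $p\in K$.

We claim that there is $\Lambda>0$ such that, for every finite set $Y$,
$$\langle w,R-y\rangle\le\Lambda\max_{y'\in Y}\|\pi(y'-y)\|\qquad(R\in\operatorname{Mub}Y,\ y\in Y).\tag{4.2}$$

Consider the cones $Q_{y'}=\pi\operatorname{face}(R-y')$, $y'\in Y$. Their intersection is $\{0\}$. Otherwise the faces would contain vectors with one common nonzero image. Repeated use of (Q2) would then give $r\in K$ with that image lying below all of these vectors, contrary to Lemma 2.1(b).

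Each $Q_{y'}$ is generated by a subset of $\pi E$, so only finitely many families $\{Q_{y'}\}$ can occur. For each family, the function $\max_{y'}\operatorname{dist}(\cdot,Q_{y'})$ is continuous, positively homogeneous and positive away from zero. It is therefore bounded below by a positive multiple of the norm, and the multiple can be chosen the same for all families. Finally,
$$\operatorname{dist}\big(\pi(R-y),Q_{y'}\big)\le\|\pi(y'-y)\|.$$
Since $w$ factors through $\pi$, this proves (4.2).

**Phase 3.** *Every $\eta\le\eta_0=1/(4+4\Lambda)$ is safe.*

Put
$$D_k=\max_j\|\pi(z_k^j-y_k)\|,\qquad s_k=\langle w,R_k-y_k\rangle,\qquad t_k=\langle w,R_k-y_{k+1}\rangle.$$
Then $s_k\le\Lambda D_k$, $t_k\ge\delta_k$ and $\|\pi(y_k-y_{k+1})\|\le s_k+t_k$. Since $z_{k+1}^j-y_{k+1}=\eta(z_k^{j-1}-y_{k+1})$ for $j\ge1$, we obtain
$$D_{k+1}\le\eta(1+\Lambda)D_k+\eta t_k,\qquad\langle w,y_{k+1}\rangle\le\langle w,y_k\rangle+\Lambda D_k-t_k.$$
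Hence $\Phi_k=\langle w,y_k\rangle+2\Lambda D_k$ satisfies $\Phi_{k+1}\le\Phi_k-t_k/2$. It follows that
$$\sum_k\delta_k\le2\langle w,y_0-\underline y\rangle,$$
independently of $M$. □

## 5. Cones for which every forgetting factor is safe

A nonzero cone $G$ is a *direct summand* of $K$ if $K=G+K_0$ for a cone $K_0$, possibly $\{0\}$, with $\operatorname{span}G\cap\operatorname{span}K_0=\{0\}$. The *join* of two polytopes is the convex hull of copies placed in skew affine subspaces.

**Definition 5.1.** A polytope is *series-parallel* if, up to affine isomorphism, it is obtained from points by finitely many joins and Cartesian products. It is *face-antipodal* if any two disjoint nonempty faces lie on distinct parallel supporting hyperplanes in its affine hull.

For centrally symmetric bodies, the second condition appears in Hanner's work on intersections of translates [10].

**Theorem 5.1.** *Suppose that $K$ has a direct summand that is the cone over*

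- *a face-antipodal polytope, if $M=1$;*
- *a series-parallel polytope, if $M\ge2$.*

*Then every $\eta\in(0,1]$ is safe. If $K$ has no such summand, then every $\eta$ in some interval $(\eta_1,1]$ admits cycles. In particular, the condition is necessary and sufficient for safety without forgetting.*

*Proof.* Call $w\in C$ *level* if, for every set $Y$ of at most $N$ points, each element of $\operatorname{Mub}Y$ minimizes $w$ over $U(Y)$. Translating an upper bound to the origin shows that this is precisely (3.4) for $\eta=1$.

If a level functional exists, then Lemma 3.1 shows that every factor is safe. If none exists, then Lemma 3.3 gives cycles for all $\eta$ near one. It remains to determine when a level functional exists.

**Phase 1.** *A functional $w\in C$ is level if and only if, for all faces $G_1,\dots,G_N$ of $K$ with intersection $\{0\}$,*
$$w=w_1+\dots+w_N\quad\text{for some }w_l\in K^*\text{ vanishing on }G_l.\tag{5.1}$$

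Let $G_l=\operatorname{face}(p_l)$. By Lemma 2.1(b), $0\in\operatorname{Mub}\{-p_1,\dots,-p_N\}$ exactly when these faces have intersection $\{0\}$. The problem
$$\min\{\langle w,P\rangle:P+p_l\in K,\ 1\le l\le N\}$$
is strictly feasible. Its optimality conditions at $P=0$ are $w=\sum_lw_l$, $w_l\in K^*$ and $\langle w_l,p_l\rangle=0$. These are (5.1).

**Phase 2.** *If $w$ is level, then $K$ is the direct sum of a polyhedral cone and $K_0=\{p\in K:\langle w,p\rangle=0\}$.*

By Phase 1 of Theorem 4.1, the set $E$ of extreme vectors with $\langle w,u\rangle=1$ is finite, (Q2) holds, and (4.1) holds with $\lambda=1$.

We construct a face complementary to $K_0$ (compare [3]). Let $b$ maximize a strictly positive functional over $\{b\in K_0:b\preceq e\}$. Put $g=e-b$ and $G=\operatorname{face}(g)$. Maximality of $b$ gives $G\cap K_0=\{0\}$.

Suppose that $u\in E\setminus G$, and choose $t>0$ with $te\succeq u$. The vectors $u$ and $tg$ are disjoint, and
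$$u-tg=tb-(te-u).$$
Now (4.1) yields $1+t\le t-1$, a contradiction. Hence $G$ is generated by $E$, and $K=G+K_0$.

If $p,q\in G$ and $p-q\in\operatorname{span}K_0$, then (Q2) gives $r\in K$ with $p-r,q-r\in K_0$. Both differences also lie in the face $G$, so $p=r=q$. The sum is therefore direct.

**Phase 3.** *A level functional exists if and only if $K$ has a direct summand that is the cone over a polytope $B$ with the following property.*

$(\mathrm P_N)$ *For any $N$ faces of $B$ with empty intersection, there are $N$ nonnegative affine functions on $B$ that vanish on the respective faces and sum to one.*

If $w$ is level, take $B=\operatorname{conv}E$ and restrict (5.1) to $B$.

Conversely, given such a summand, let $w$ equal one on $B$ and zero on the complementary summand, and rescale it into $C$. Faces of a direct sum are sums of faces of the summands. Extend the functions in $(\mathrm P_N)$ linearly, with value zero on the complementary summand. After the same rescaling they give (5.1).

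Property $(\mathrm P_2)$ says exactly that $B$ is face-antipodal. This settles the case $M=1$.

**Phase 4.** *Series-parallel polytopes satisfy $(\mathrm P_N)$ for every $N$.*

The property is trivial for a point. In a product, a family of faces has empty intersection only if this is so in one factor, and we pull back the functions from that factor. In a join, the intersection is empty in both parts. Affine functions can be prescribed independently on the two parts, so we combine the two families of functions.

**Phase 5.** *If $B$ satisfies $(\mathrm P_N)$ for some $N\ge3$, then $B$ is series-parallel.*

Repeating faces shows that $(\mathrm P_2)$ and $(\mathrm P_3)$ hold. Assume $\dim B\ge1$. For each facet $i$, let $\ell_i$ be the nonnegative affine function that vanishes on it and has maximum one on $B$.

Apply $(\mathrm P_2)$ to this facet and to a vertex $v$ outside it. We obtain a multiple of $\ell_i$ that is at most one on $B$ and equals one at $v$. Hence $\ell_i(v)=1$. The map $(\ell_i)_i$ is therefore an affine isomorphism from $B$ onto the convex hull of the incidence vectors of the sets
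$$A_v=\{i:v\text{ is not on facet }i\}.$$
None of these sets contains another, because a vertex is the intersection of the facets containing it. They are thus the minterms of a monotone Boolean function, which depends on all its variables. Its maxterms are the minimal families of facets with empty intersection.

Let $S$ be such a family, and let $i,j\in S$ be distinct. Apply $(\mathrm P_3)$ to facet $i$, facet $j$ and the intersection of the remaining facets of $S$, which is $B$ if there are none. The first function is a multiple of $\ell_i$. By minimality, some vertex lies on all facets of $S\setminus\{i\}$. There the other two functions vanish, so the first function equals $\ell_i$. Likewise the second equals $\ell_j$. Hence $\ell_i+\ell_j\le1$, and every $A_v$ meets $S$ exactly once.

By Lemma 2.2, the Boolean function has a formula in which each variable occurs once. To each subformula associate the convex hull of the incidence vectors of its minterms. A variable gives a point, and a conjunction gives a product.

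For a disjunction, the two polytopes lie in complementary coordinate subspaces. In its own subspace, each lies in a hyperplane missing the origin: by Lemma 2.2, the coordinates indexed by any maxterm of the subformula sum to one. Their convex hull is therefore a join. Hence $B$ is series-parallel. □

## 6. Examples

Table 1 summarizes the two theorems for some familiar cones.

**Table 1.** Safe forgetting factors.

| Cone | $M=1$ | $M\ge2$ |
|---|---|---|
| Simplicial | all | all |
| $\{(t,u):t\ge\lVert u\rVert_\infty\}$ | all | all |
| Four extreme rays in $\mathbb R^3$ | all | all |
| $\{(t,u)\in\mathbb R\times\mathbb R^3:t\ge\lVert u\rVert_1\}$ | all | all small, none near 1 |
| Polyhedral in $\mathbb R^3$, at least five extreme rays | all small, none near 1 | all small, none near 1 |
| Lorentz, $m\ge3$ | none | none |
| Positive semidefinite, order at least 2 | none | none |

The first three rows follow because simplices and cubes are series-parallel, and a cone in $\mathbb R^3$ with four extreme rays is isomorphic to the cone over a square.

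The base of the fourth cone is an octahedron. If $B_1,B_2$ are disjoint nonempty faces, then the vertices of $B_1$ and $-B_2$ include no antipodal pair, so they lie in one facet. The octahedron is thus face-antipodal. On the other hand, three-dimensional joins are pyramids and three-dimensional products are prisms. So this cone is indecomposable and has no series-parallel base.

The cones in the fifth row are indecomposable. In a face-antipodal polygon, the vertices outside an edge lie on one line, so there are at most four vertices.

In the last two rows, every proper face misses infinitely many extreme rays, and (Q1) fails.

Finally, Definition 4.1 is weaker than the existence of a polyhedral summand. Let $\mathcal L\subset\mathbb R^3$ be the Lorentz cone, let $h\in\operatorname{int}\mathcal L$, and consider
$$K=\{(s,t,u):s,t\ge0,\ u+\min\{s,t\}h\in\mathcal L\}.$$
The face $K_0=\{(0,0)\}\times\mathcal L$ misses only the extreme rays through $(1,0,0)$, $(0,1,0)$ and $(1,1,-h)$. Condition (Q2) holds with $r=(s,t,-\min\{s,t\}h)$. In any direct decomposition, $K_0$ lies in one summand. The relation $(1,0,0)+(0,1,0)-(1,1,-h)=(0,0,h)$ then forces the three linearly independent vectors into that same summand. Thus $K$ is indecomposable and nonpolyhedral, yet all small forgetting factors are safe.

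## 7. Conclusions

For objectives that are bounded below and have a Lipschitz Jacobian, we have classified the proper cones on which a max-type line search may use any minimal upper bound as its reference. Without forgetting, the cone needs a direct summand with a series-parallel base, or with a face-antipodal base when only one past value is stored. Sufficiently strong forgetting enlarges this class exactly to the cones that are polyhedral modulo a face. On the remaining cones the choice of reference must be restricted. By Lemma 3.1, it is enough to minimize one fixed strictly positive functional over the upper bounds.

Two quantitative questions remain open. For cones in the intermediate class, we have not determined the exact set of safe factors, or whether it is an interval. We also do not know whether the exponential dependence on $M$ in the proof of Lemma 3.1 is necessary.
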